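# A short convergence proof for smoothing algorithms over the Stiefel manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Huang, Yang and Li introduced three smoothing algorithms for nonsmooth composite minimization under orthogonality constraints. They showed that the iterates at which the smoothing parameter is reduced accumulate only at stationary points. We give a shorter, self-contained proof. Stationarity consists of a rank condition and a symmetry condition. The projection, reflection and correction steps satisfy these conditions exactly for perturbed gradients, and both conditions are closed. The residual estimates behind the original proof are therefore unnecessary. A few more lines extend the conclusion to all accumulation points of the iterates. We also state the scaling of the proximal parameter that the original analysis uses implicitly, and show that an arbitrary constant parameter does not suffice.

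## 1. Introduction

This paper concerns the problem

$$
\min_{X\in\mathcal S_{n,p}} F(X):=f(BX)+h(X),\qquad \mathcal S_{n,p}:=\{X\in\mathbb R^{n\times p}:X^\top X=I_p\}. \tag{1.1}
$$

Here $p\le n$ and $B\in\mathbb R^{q\times n}$. The function $f:\mathbb R^{q\times p}\to\mathbb R$ is convex and $L_f$-Lipschitz, and $h:\mathbb R^{n\times p}\to\mathbb R$ has an $L_h$-Lipschitz gradient.

Zhu, Huang, Yang and Li [15] replace $f$ by its Moreau envelope and decrease the smoothing parameter adaptively. They treat the smoothed problem by gradient projection with correction (SGPC), gradient reflection with correction (SGRC), or Riemannian gradient descent (SRGD). Our aim is a simple proof of their convergence result [15, Theorems 4.5 and 4.8].

### 1.1. Application to graph Fourier basis

The motivating example in [15] asks for an orthonormal basis of least directed variation on a weighted graph [11]. After the constant vector is removed, this is problem (1.1) with $h=0$ and $p=n$. In this square case the reflection step typically leaves the iterate unchanged, so the progress of SGRC depends on the correction step.

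### 1.2. Existing analyses

Two lines of work are relevant.

**Projection and reflection methods.** The projection and reflection steps come from Gao, Liu, Chen and Yuan [8], and the proximal correction from Wang, Gao and Liu [13]. The analysis of SGPC and SGRC rests on three estimates adapted from these papers and stated without proof in [15, Proposition 4.3]. With $G$ denoting the smoothed gradient, they are:

- a bound on $(I_n-XX^\top)G$ by the length of the first step, which needs separate lemmas for projection and reflection [8, Lemmas 3.2 and 3.3];
- a bound on $X^\top G-G^\top X$ by the length of the correction [13, Lemma 3.3];
- sufficient decrease of the correction, derived in [13, Lemmas 3.1 and 3.4] through trace computations.

**Smoothing gradient methods.** The rule for updating the smoothing parameter is due to Bian and Chen [5]. Variable smoothing with the Moreau envelope is analyzed by Böhm and Wright [6], and on manifolds by Beck and Rosset [4], Peng et al. [10], and Kume and Yamada [9]. Zhang, Chen and Ma [14] and Wang and Chen [12] treat non-Lipschitz objectives. These methods are relatives of SRGD and have no reflection or correction step. For SGPC and SGRC we know of no proof other than that of [15].

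### 1.3. Our contributions

We dispense with the two residual bounds. One rank relation, (4.4), covers both projection and reflection, and one symmetry relation, (4.5), covers the correction. Their limits are the stationarity conditions. Sufficient decrease for all three steps follows from a single inner-product inequality. The only results quoted without proof are textbook facts, stated where they are needed.

Passing to the limit in the optimality condition of a step is familiar from proximal methods, see [2], and (4.5) occurs as an intermediate identity in the proof of [13, Lemma 3.3]. Our addition is the rank relation, together with the observation that these two relations suffice. For SRGD we give a compact version of the standard argument of [7, 15].

The theorems of [15] concern a subsequence of the iterates, while its abstract speaks of the whole sequence. Corollary 4.7 proves the stronger statement as well.

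### 1.4. Notations

We write $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, and use $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The matrix $[X,Y]$ consists of the columns of $X$ followed by those of $Y$.

### 1.5. Organization

Section 2 recalls the geometry of $\mathcal S_{n,p}$, and Section 3 describes the algorithms. Section 4 contains the convergence proof. Section 5 gives an example concerning the proximal parameter, and Section 6 concludes.

## 2. Preliminaries on manifold optimization

The orthogonal projection onto the tangent space at $X\in\mathcal S_{n,p}$ is

$$
\mathcal P_X(\xi)=(I_n-XX^\top)\xi+\tfrac12X(X^\top\xi-\xi^\top X), \tag{2.1}
$$

see [1]. The Clarke subdifferential of $F$ is $\partial F(X)=B^\top\partial f(BX)+\nabla h(X)$.

**Definition 2.1.** We call $X\in\mathcal S_{n,p}$ a *first-order stationary point* of (1.1) if $\mathcal P_X(\xi)=0$ for some $\xi\in\partial F(X)$.

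The two terms in (2.1) are orthogonal, and the first vanishes exactly when the columns of $\xi$ lie in the range of $X$. Hence $\mathcal P_X(\xi)=0$ if and only if

$$
\operatorname{rank}[X,\xi]\le p\qquad\text{and}\qquad X^\top\xi\ \text{is symmetric}. \tag{2.2}
$$

Each condition defines a closed subset of $\mathbb R^{n\times p}\times\mathbb R^{n\times p}$, the first because it says that all minors of order $p+1$ vanish.

Given a thin singular value decomposition $U=R\Sigma T^\top$, the projection of $U$ onto the Stiefel manifold is $\operatorname{Proj}(U):=RT^\top$. Any decomposition may be used when $U$ is rank deficient. Taking $S=T\Sigma T^\top$ gives

$$
U=\operatorname{Proj}(U)\,S\quad\text{with } S \text{ symmetric}. \tag{2.3}
$$

For $X\in\mathcal S_{n,p}$ the columns of $XT$ and $R$ are unit vectors, so

$$
\langle X,U\rangle=\langle XT,R\Sigma\rangle\le\operatorname{tr}\Sigma=\langle\operatorname{Proj}(U),U\rangle. \tag{2.4}
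$$

Finally, fix a retraction, that is, a smooth map from the tangent bundle to $\mathcal S_{n,p}$ with $\operatorname{Retr}_X(W)=X+W+o(\|W\|)$ as $W\to0$. The polar retraction used in [15] is an example. By Taylor's theorem and compactness, for every $\rho>0$ there is an $M$ such that

$$
\|\operatorname{Retr}_X(W)-X-W\|\le M\|W\|^2 \tag{2.5}
$$

for all $X\in\mathcal S_{n,p}$ and all tangent vectors $W$ at $X$ with $\|W\|\le\rho$.

## 3. Smoothing algorithms for problem (1.1)

### 3.1. The Moreau envelope

For $\mu>0$ set

$$
\operatorname{env}_f(Z,\mu):=\min_{Z'}\Big\{f(Z')+\frac1{2\mu}\|Z'-Z\|^2\Big\},
$$

and put $\operatorname{env}_f(\cdot,0):=f$. We use the following standard facts [3, Theorems 6.39 and 6.60]. For $\mu>0$, the function $\operatorname{env}_f(\cdot,\mu)$ has a $\mu^{-1}$-Lipschitz gradient. If $Y$ is its gradient at $Z$, then

$$
Y\in\partial f(Z-\mu Y),\qquad \operatorname{env}_f(Z,\mu)=f(Z-\mu Y)+\frac\mu2\|Y\|^2. \tag{3.1}
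$$

In particular $\|Y\|\le L_f$.

Define $\tilde F(X,\mu):=\operatorname{env}_f(BX,\mu)+h(X)$ and $\kappa:=L_f^2/2$. The next properties are known, see [6, 10, 15], and follow directly from (3.1).

**Proposition 3.1.**

(i) *The gradient $\nabla_X\tilde F(\cdot,\mu)$ is bounded on bounded sets, uniformly in $\mu>0$.*

(ii) *If $X_j\to X$ and $\mu_j\to0^+$, then a subsequence of $\nabla_X\tilde F(X_j,\mu_j)$ converges to an element of $\partial F(X)$.*

(iii) *For each $X$, the function $\mu\mapsto\tilde F(X,\mu)+\kappa\mu$ is nondecreasing on $[0,\infty)$.*

*Proof.* We have $\nabla_X\tilde F(X,\mu)=B^\top Y+\nabla h(X)$, with $Y$ as in (3.1) for $Z=BX$. This gives (i).

For (ii), the bounded sequence $Y_j\in\partial f(BX_j-\mu_jY_j)$ has a convergent subsequence. Its limit lies in $\partial f(BX)$ because the graph of $\partial f$ is closed.

For (iii), let $0\le\nu<\mu$. Using $Z-\nu Y$ as a trial point, we get

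$$
\begin{aligned}
\operatorname{env}_f(Z,\nu)-\operatorname{env}_f(Z,\mu)
&\le f(Z-\nu Y)-f(Z-\mu Y)-\tfrac12(\mu-\nu)\|Y\|^2\\
&\le(\mu-\nu)\big(L_f\|Y\|-\tfrac12\|Y\|^2\big)\le\kappa(\mu-\nu).\qquad\square
\end{aligned}
$$

### 3.2. Numerical algorithms

We now recall the algorithms of [15]. Fix $X_0\in\mathcal S_{n,p}$, $\mu_{-1}=\mu_0>0$, $\alpha,\epsilon>0$ and $\sigma,\eta\in(0,1)$. At iteration $k$ write

$$
F_k:=\tilde F(\cdot,\mu_k),\qquad G_k:=\nabla F_k(X_k),\qquad L_k:=\|B\|_2^2/\mu_k+L_h>0.
$$

Since $\nabla F_k$ is $L_k$-Lipschitz, the descent lemma [3, Lemma 5.7] gives, for all $X,Y\in\mathbb R^{n\times p}$,

$$
F_k(Y)\le F_k(X)+\langle\nabla F_k(X),Y-X\rangle+\frac{L_k}2\|Y-X\|^2. \tag{3.2}
$$

**SGPC/SGRC.** Given a stepsize $\tau_k$, let $U_k:=X_k-\tau_kG_k$, and let $P_k:=U_k(U_k^\top U_k)^\dagger U_k^\top$ be the orthogonal projector onto the range of $U_k$. Set

$$
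\bar X_k:=\operatorname{Proj}(U_k)\ \ \text{(SGPC)},\qquad \bar X_k:=(2P_k-I_n)X_k\ \ \text{(SGRC)}.
$$

The stepsize is multiplied by $\eta$ until

$$
F_k(\bar X_k)\le F_k(X_k)-\frac{\epsilon L_k}2\|\bar X_k-X_k\|^2. \tag{3.3}
$$

The first trial stepsize is $1$ for $k=0$. For $k\ge1$ it is a Barzilai–Borwein quotient clipped to $[\underline\tau_k,c\,\underline\tau_k]$, where $\underline\tau_k:=1/((1+\epsilon)L_k)$ and $c>1$. We use only that it is at least $\underline\tau_k$.

With $\bar G_k:=\nabla F_k(\bar X_k)$, the correction step is

$$
X_{k+1}:=\bar X_kQ_k,\qquad Q_k:=\operatorname{Proj}(\gamma_kI_p-\bar X_k^\top\bar G_k)\in\mathcal S_{p,p},
$$

where the projection of the zero matrix is chosen to be $I_p$. The proximal parameter satisfies

$$
aL_k\le\gamma_k\le bL_k\quad\text{for some constants } 1<a\le b. \tag{3.4}
$$

**Remark 3.2.** The description in [15] says only that $\gamma>0$. Its analysis corresponds to $\gamma_k=(1+\epsilon)L_k$: this is the value for which the constants $(\gamma_k-L_k)/2$ and $2(\gamma_k+L_k)$ from [13] become those of [15, Proposition 4.3]. Condition (3.4) includes this choice. Section 5 shows that the theorem would be false if $\gamma$ were an arbitrary positive constant.

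**SRGD.** Let $V_k:=\mathcal P_{X_k}(G_k)$ and $X_{k+1}:=\operatorname{Retr}_{X_k}(-\tau_kV_k)$. Starting from $1/L_k$, the stepsize is multiplied by $\eta$ until

$$
F_k(X_{k+1})\le F_k(X_k)-\frac{\tau_k}2\|V_k\|^2. \tag{3.5}
$$

**Smoothing parameter.** With $E_k:=\tilde F(X_k,\mu_{k-1})+\kappa\mu_{k-1}$, all three algorithms set

$$
\mu_{k+1}:=\begin{cases}\mu_k,&\text{if } E_k-E_{k+1}\ge\alpha\mu_k^2,\\ \mu_0(k+1)^{-\sigma},&\text{otherwise.}\end{cases} \tag{3.6}
$$

By induction $\mu_k\ge\mu_0(k+1)^{-\sigma}$. Thus $\mu_k$ is nonincreasing and $L_k\ge L_0>0$.

## 4. Convergence analysis of the smoothing algorithms

We begin with the facts common to the three algorithms. Termination of the line searches is checked independently in Propositions 4.3 and 4.5. Let

$$
\mathcal A:=\{k:\mu_{k+1}\ne\mu_k\},\qquad \Delta_k:=F_k(X_k)-F_k(X_{k+1}).
$$

The following argument is that of [5, 15].

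**Proposition 4.1.**

(i) *The set $\mathcal A$ is infinite and $\mu_k\to0$.*

(ii) *We have $\Delta_k\le E_k-E_{k+1}$ for all $k$, and $\limsup_{\mathcal A\ni k\to\infty}L_k\Delta_k\le0$.*

*Proof.* Suppose the first case of (3.6) occurs for all large $k$. Then $\mu_k$ is eventually a constant $\mu>0$, and $\tilde F(X_k,\mu)\to-\infty$. This is impossible on a compact set. So the second case occurs infinitely often, which gives (i).

By Proposition 3.1(iii), $E_k\ge F_k(X_k)+\kappa\mu_k=E_{k+1}+\Delta_k$. For $k\in\mathcal A$ the test in (3.6) fails, so $L_k\Delta_k<\alpha L_k\mu_k^2\to0$. $\square$

We shall see that $\Delta_k\ge0$ for each algorithm. Every accumulation point $X_*$ of $\{X_k:k\in\mathcal A\}$ then satisfies

$$
X_k\to X_*\quad\text{and}\quad L_k\Delta_k\to0\quad\text{along some subsequence}. \tag{4.1}
$$

It therefore suffices to show that (4.1) implies stationarity.

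### 4.1. Convergence analysis of SGPC and SGRC

The next lemma is [8, Lemma 3.1] in inner-product form. In this form its hypothesis is immediate for all three steps.

**Lemma 4.2.** *If $X,Y\in\mathcal S_{n,p}$, $t>0$ and $\langle Y-X,\,X-t\nabla F_k(X)\rangle\ge0$, then*

$$
F_k(X)-F_k(Y)\ge\tfrac12(t^{-1}-L_k)\|Y-X\|^2.
$$

*Proof.* Since $\|X\|=\|Y\|$, we have $t\langle\nabla F_k(X),Y-X\rangle\le\langle X,Y-X\rangle=-\frac12\|Y-X\|^2$. Insert this into (3.2). $\square$

**Proposition 4.3.** *The line search of SGPC and SGRC terminates, with $\tau_k\ge\eta\underline\tau_k$ for $k\ge1$. Moreover, with $\theta:=\min\{\epsilon,a-1\}$,*

$$
\Delta_k\ge\frac{\theta L_k}2\big(\|\bar X_k-X_k\|^2+\|X_{k+1}-\bar X_k\|^2\big). \tag{4.2}
$$

*Proof.* Every trial point lies in $\mathcal S_{n,p}$ and satisfies $\langle\bar X_k-X_k,U_k\rangle\ge0$. For SGPC this is (2.4). For SGRC it holds with equality, because the orthogonal matrix $2P_k-I_n$ fixes $U_k$. By Lemma 4.2, every stepsize at most $\underline\tau_k$ passes (3.3). This proves the first assertion.

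For the correction, (2.4) gives

$$
\langle X_{k+1}-\bar X_k,\ \gamma_k\bar X_k-\bar G_k\rangle=\langle Q_k-I_p,\ \gamma_kI_p-\bar X_k^\top\bar G_k\rangle\ge0.
$$

Apply Lemma 4.2 with $t=1/\gamma_k$ and add (3.3) to obtain (4.2). $\square$

**Theorem 4.4.** *For SGPC and SGRC, every point $X_*$ satisfying (4.1) is a first-order stationary point of (1.1). In particular, this holds for every accumulation point of $\{X_k:k\in\mathcal A\}$.*

*Proof.* All limits are taken along the subsequence in (4.1). By Proposition 3.1(ii) we may assume that $G_k\to\xi\in\partial F(X_*)$. Multiplying (4.2) by $L_k$ shows that

$$
L_k\|\bar X_k-X_k\|\to0,\qquad L_k\|X_{k+1}-\bar X_k\|\to0. \tag{4.3}
$$

Hence $\bar X_k\to X_*$ and $X_{k+1}\to X_*$. Also $\bar G_k\to\xi$, since $\nabla F_k$ is $L_k$-Lipschitz.

*Rank.* For SGPC put $H_k:=\bar X_k$. By (2.3), the columns of $U_k$ lie in the range of $H_k$. For SGRC put $H_k:=\frac12(X_k+\bar X_k)=P_kX_k$, whose columns lie in the range of $U_k$. In both cases $\operatorname{rank}[H_k,U_k]\le p$. Replacing $U_k$ by $(H_k-U_k)/\tau_k$ preserves the rank, so

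$$
\operatorname{rank}\big[H_k,\ G_k+\tau_k^{-1}(H_k-X_k)\big]\le p. \tag{4.4}
$$

*Symmetry.* By (2.3), the matrix $Q_k^\top(\gamma_kI_p-\bar X_k^\top\bar G_k)=X_{k+1}^\top(\gamma_k\bar X_k-\bar G_k)$ is symmetric. Subtracting it from $\gamma_kI_p=\gamma_kX_{k+1}^\top X_{k+1}$, we find that

$$
X_{k+1}^\top\big(\bar G_k+\gamma_k(X_{k+1}-\bar X_k)\big)\ \text{is symmetric}. \tag{4.5}
$$

Both $\tau_k^{-1}$ and $\gamma_k$ are $O(L_k)$, and $\|H_k-X_k\|\le\|\bar X_k-X_k\|$. By (4.3), the matrices in (4.4) and (4.5) converge to $[X_*,\xi]$ and $X_*^\top\xi$, respectively. Thus $(X_*,\xi)$ satisfies (2.2). $\square$

### 4.2. Convergence analysis of SRGD

Here it is enough to compare the retracted step with the straight one.

**Proposition 4.5.** *The line search of SRGD terminates, and there is an $\omega>0$ such that $\tau_k\ge\omega/L_k$ for all $k$.*

*Proof.* By Proposition 3.1(i) and $L_k\ge L_0$, the trial vectors $W=-\tau V_k$ with $0<\tau\le1/L_k$ have norm at most some $\rho$ independent of $k$. So $X_k+W$ and $\operatorname{Retr}_{X_k}(W)$ lie in a fixed ball, on which all $F_k$ have a common Lipschitz constant $C$. From (2.5), (3.2) and $\langle G_k,V_k\rangle=\|V_k\|^2$ we obtain

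$$
\begin{aligned}
F_k(\operatorname{Retr}_{X_k}(W))&\le F_k(X_k+W)+CM\|W\|^2\\
&\le F_k(X_k)-\tau\Big(1-\frac\tau2(L_k+2CM)\Big)\|V_k\|^2.
\end{aligned}
$$

Every $\tau\le1/(L_k+2CM)$ therefore passes (3.5). Hence $\tau_k\ge\eta/(L_k+2CM)$, and we may take $\omega=\eta L_0/(L_0+2CM)$. $\square$

**Theorem 4.6.** *For SRGD, every point $X_*$ satisfying (4.1) is a first-order stationary point of (1.1). In particular, this holds for every accumulation point of $\{X_k:k\in\mathcal A\}$.*

*Proof.* By (3.5) and Proposition 4.5, $L_k\Delta_k\ge\frac\omega2\|V_k\|^2\ge0$. So $V_k=\mathcal P_{X_k}(G_k)\to0$ along the subsequence in (4.1). By Proposition 3.1(ii) we may assume that $G_k\to\xi\in\partial F(X_*)$ along it. Formula (2.1) then gives $\mathcal P_{X_*}(\xi)=0$. $\square$

This completes the proof of [15, Theorems 4.5 and 4.8].

### 4.3. Accumulation points of the whole sequence

The restriction to $\mathcal A$ can be removed by the classical path-length argument from the analysis of trust-region methods, see [1, Section 7.4].

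**Corollary 4.7.** *For each of the three algorithms, every accumulation point of $\{X_k\}$ is a first-order stationary point of (1.1).*

*Proof.* Proposition 3.1(iii) gives $E_k\ge F(X_k)\ge\min_{\mathcal S_{n,p}}F$. Hence $\sum_k\Delta_k<\infty$ by Proposition 4.1(ii). There is also a constant $\beta$ such that

$$
\|X_{k+1}-X_k\|\le\beta\sqrt{\Delta_k/L_k}.
$$

For SGPC and SGRC this follows from (4.2). For SRGD, (2.5) gives $\|X_{k+1}-X_k\|\le(1+M\rho)\tau_k\|V_k\|$, and (3.5) with $\tau_k\le1/L_k$ gives $\tau_k^2\|V_k\|^2\le2\Delta_k/L_k$.

Fix $\delta>0$. For each $k$, let $k'\ge k$ be the first index with $L_{k'}\Delta_{k'}\le\delta^2$, which exists by Proposition 4.1. For $k\le j<k'$ we have $\sqrt{\Delta_j/L_j}\le\Delta_j/\delta$, so

$$
\|X_{k'}-X_k\|\le\frac\beta\delta\sum_{j\ge k}\Delta_j\to0\qquad(k\to\infty).
$$

Thus every accumulation point of $\{X_k\}$ is an accumulation point of the subsequence on which $L_k\Delta_k\le\delta^2$. Since $\delta$ is arbitrary, it satisfies (4.1). Now apply Theorem 4.4 or Theorem 4.6. $\square$

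## 5. An example with a constant proximal parameter

This section justifies Remark 3.2 and is not needed for the proofs above. Fix any $\gamma>0$, and run SGPC or SGRC with $\gamma_k\equiv\gamma$ in place of (3.4). The line search still terminates and $\mathcal A$ is still infinite, because neither argument used (3.4).

Take $n=p=q=2$, $B=I_2$ and $f(Z)=\max\{\|Z\|-2,0\}$. Let $J$ be the rotation by $\pi/2$, so that $\|I_2-J\|=2$. Choose a smooth, compactly supported function $\phi$ with

$$
\phi(X)=\langle J,X\rangle\ \text{ if }\|X-I_2\|\le\tfrac12,\qquad \phi(X)=\langle I_2,X\rangle\ \text{ if }\|X-J\|\le\tfrac12,
$$

and set $h(X)=\frac\gamma2\|X\|^2-\phi(X)$. Both $f$ and its envelopes vanish near $\mathcal S_{2,2}$, so $F_k=F=h$ there.

Let $D:=\max_{\mathcal S_{2,2}}h-\min_{\mathcal S_{2,2}}h$. Start at $X_0=I_2$, with $\mu_0$ so small that $2D\mu_0/\epsilon<1/4$. Since $L_k\ge1/\mu_0$, the test (3.3) forces $\|\bar X_k-X_k\|<1/2$. If $X_k\in\{I_2,J\}$, then

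$$
\gamma I_2-\bar X_k^\top\bar G_k=\bar X_k^\top\nabla\phi(\bar X_k)
$$

is orthogonal and therefore equals $Q_k$. It follows that $X_{k+1}=\nabla\phi(\bar X_k)$, so the iterates alternate between $I_2$ and $J$.

At these two points $X^\top\nabla h(X)$ equals $\gamma I_2-J$ and $\gamma I_2-J^\top$, respectively. Neither matrix is symmetric, so no accumulation point is stationary.

## 6. Conclusion

We have reproved the convergence of SGPC, SGRC and SRGD, and extended it to all accumulation points of the iterates. For SGPC and SGRC, the update rule for the smoothing parameter supplies steps of length $o(1/L_k)$. Along such steps, the exact relations (4.4) and (4.5) converge to the stationarity conditions, so no estimate of the stationarity residual is required.
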